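\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[skip=7pt,indent=0pt]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}

\title{Exact Linear Models for Equitable Facility Location:\\ Optimizing the Kolm-Pollak EDE Without Fixing Its Scaling Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Public facilities should serve a population well on average without neglecting its worst-off members, and the Kolm-Pollak Equally-Distributed Equivalent (EDE) combines these goals in one score. Horton, Logan, Murrell, Skipper and Speakman proved that minimizing this score is equivalent to solving a linear model, provided that its solution-dependent scaling parameter $\alpha$ is replaced by a constant. They incorporate location penalties only approximately. We remove both restrictions. We give a single mixed-integer linear model, with no new integer variables, whose optimal solutions minimize the true penalized score exactly. Without penalties, the two problems have the same optimal solutions. The model has pseudo-polynomial size for every rational level of inequality aversion. Outside a set of levels of small measure, its size is polynomial in the input length and the population $T$. We also determine what can be achieved while keeping the p-median structure. Fixing $\alpha$, even at the best value, can lose a factor of $\Theta(T/\ln T)$. With one added constraint, $O(\delta^{-1}\ln^2T)$ solves bring the unpenalized score within a factor $1+\delta$ of optimal, and we prove a matching black-box lower bound.
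\end{abstract}

\section{Introduction}

Where a city puts its clinics, supermarkets and polling places determines who has a short trip and who has a long one. Minimizing the mean distance can leave a minority very far from service, while minimizing the maximum distance disregards almost everyone. The Kolm-Pollak Equally-Distributed Equivalent (EDE) lies between these objectives, and it has been recommended for evaluating burdens in the environmental justice literature \citep{SM20,Logan21}.

\citet{Horton24} turned this score into an optimization tool. Their central result (Proposition 1 and Corollary 2) states that minimizing it is equivalent to solving a p-median model with exponentiated distances. The result rests on one assumption. The score contains a scaling parameter $\alpha$ that is computed from the distribution being evaluated, and the equivalence holds only after $\alpha$ has been replaced by a constant. They tune this constant by solving the model again, which works well in their experiments but has no guarantee. Their model for location penalties requires a second estimate, which distorts the penalties. Can the score be optimized by a linear model exactly as it is defined?

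We show that it can. Theorem \ref{thm:one} extends the equivalence to a solution-dependent $\alpha$ and exact penalties by adding one constraint and two parameters. Theorem \ref{thm:single}, our main result, eliminates the parameters and gives a single exact linear model over the original integer variables. We then quantify the price of the solution-dependent $\alpha$. With no added constraint, a linear proxy can be wrong by a factor of order $T/\ln T$, where $T$ is the population (Theorem \ref{thm:none}). With one added constraint, the number of solves needed for relative error $\delta$ is $\Theta(\delta^{-1}\ln^2T)$ in the unpenalized problem (Theorems \ref{thm:upper} and \ref{thm:lower}).

The upper bounds use nothing about the feasible set except that each residential area is assigned to one facility. They therefore apply unchanged under capacities, budgets and other planning rules. All proofs are in Appendix \ref{app}.

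\section{Background and Literature Review}

\subsection{Facility Location Models}

We follow the notation of \citet{Horton24}. An instance consists of:
\begin{itemize}[label=-,nosep]
\item a set $R$ of residential areas with positive integer populations $p_r$, where $T:=\sum_r p_r\ge3$;
\item a set $S$ of potential sites, of which $k$ are to be opened;
\item distances $d_{r,s}\ge0$, and site penalties $c_s\ge0$ in the same units.
\end{itemize}
The binary variable $x_s$ indicates that site $s$ is open, and the binary variable $y_{r,s}$ indicates that area $r$ is assigned to it. The p-median constraints are
\begin{equation}\label{eq:pmed}
\sum_{s\in S}x_s=k,\qquad y_{r,s}\le x_s\quad\forall\,r,s,\qquad \sum_{s\in S}y_{r,s}=1\quad\forall\,r.
\end{equation}
Let $\X\neq\emptyset$ be the set of binary solutions of \eqref{eq:pmed} and of any further linear constraints the planner imposes. We call its members \emph{plans}. Whenever we count added constraints, we mean constraints beyond those defining $\X$.

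A plan has distances $z_r:=\sum_s d_{r,s}y_{r,s}$ and penalty $\sigma(\x):=\sum_sc_sx_s$. For any function $f$, the population average
\begin{equation}\label{eq:lin}
\E f(z):=\frac1T\sum_{r\in R}p_rf(z_r)=\frac1T\sum_{r\in R}\sum_{s\in S}p_rf(d_{r,s})y_{r,s}
\end{equation}
is linear in $\y$. This is the observation behind Proposition 1 of \citet{Horton24}. We write $m_1:=\E z$, $m_2:=\E z^2$ and $z_{\max}:=\max_rz_r$.

\subsection{Measuring Inequality}

\subsubsection{The Kolm-Pollak EDE}

For $\lambda>0$, let $\K_\lambda(\y):=\lambda^{-1}\ln\E e^{\lambda z}$. The power mean inequality and the bound $p_r\ge1$ give, for $\lambda\le\lambda'$,
\begin{equation}\label{eq:basic}
m_1\le\K_\lambda\le\K_{\lambda'}\le z_{\max}\le\min\left\{Tm_1,\ \K_\lambda+\frac{\ln T}{\lambda}\right\}.
\end{equation}
The planner chooses an aversion to inequality $\epsilon<0$, and we put $a:=|\epsilon|$. The Kolm-Pollak EDE of a plan is
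\[
\K(\y):=\K_{\lambda(\y)}(\y),\qquad\text{where}\quad\lambda(\y):=a\,\alpha(\y),\quad\alpha(\y):=\frac{m_1}{m_2}.
\]
Thus $\lambda(\y)$ is the quantity $-\kappa$ of \citet{Horton24}. If all distances of a plan are zero, we set $\alpha:=1$; every score of such a plan is zero. The \emph{full} Kolm-Pollak problem is
\[
\text{(KPF)}\qquad\text{minimize}\quad\Phi(\x,\y):=\K(\y)+\sigma(\x)\quad\text{subject to}\quad(\x,\y)\in\X.
\]
We denote its optimal value by $\Phi^*$.

\subsubsection{Review of Existing Methods}

The linear proxy (KPL) of \citet{Horton24} minimizes $\E e^{\lambda z}$ for a constant $\lambda$. The same simplification is made in the application study of \citet{Horton24b}. Solutions are nevertheless judged by $\K$, evaluated with their own $\alpha$ \citep[Section 4]{Horton24}. We know of no earlier linear model with a guarantee for (KPF).

There are general approximation schemes for monotone or quasi-concave functions of a fixed number of linear objectives \citep{PY00,MS13,GR13}, and we borrow their use of geometric grids. They do not apply directly, because the exponential moment in $\K$ is taken at a point that depends on the solution.

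Several of our modeling devices are standard. The tangent representation of the logarithm in Section \ref{sec:base} is the optimized certainty equivalent of \citet{BT07}. The change of variable $\rho=1/\lambda$ is familiar from entropic value-at-risk \citep{AJ12}. Products with binary variables are linearized as in \citet{Glover75}. Exponentials are approximated by repeated squaring \citep[see][]{YX21}, and squares by the folding and sawtooth constructions of \citet{BN01}, \citet{Yar17} and \citet{Beach22}. These approximations alone do not yield an equivalence. For that we prove that distinct scores are well separated, using in one case a theorem of \citet{NW96}. Our lower bound hides a good solution from an oracle, as do \citet{LOW09}, and uses a midpoint argument in the spirit of \citet{LVZ22}.

\section{An Exact Framework for Equitable Facility Location}

\subsection{Base Model Formulation}\label{sec:base}

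Since $\K_\lambda$ increases with $\lambda$, there is no need to force $\lambda=\lambda(\y)$. It is enough to require $\lambda\ge\lambda(\y)$, and by \eqref{eq:lin} this is one linear inequality in $\y$. For $\lambda>0$ and $\tau\in\mathbb{R}$, define the \emph{constrained} proxy
\begin{align}
\text{(KPC)}_{\lambda,\tau}\qquad\text{minimize}\quad&L_{\lambda,\tau}(\x,\y):=\tau+\frac{\E e^{\lambda(z-\tau)}-1}{\lambda}+\sigma(\x),\nonumber\\
\text{subject to}\quad&\sum_{r\in R}\sum_{s\in S}p_r\left(\lambda d_{r,s}^2-a\,d_{r,s}\right)y_{r,s}\ge0,\label{eq:side}\\
&(\x,\y)\in\X.\nonumber
\end{align}
Let $V(\lambda,\tau)$ be its optimal value, with $V=\infty$ if it is infeasible.

\begin{theorem}\label{thm:one}
Every plan satisfying \eqref{eq:side} has $\Phi\le\K_\lambda+\sigma\le L_{\lambda,\tau}$. Moreover,
\[
\Phi^*=\min_{\lambda>0,\ \tau\in\mathbb{R}}V(\lambda,\tau),
\]
and a plan is optimal for (KPF) if and only if it is optimal for (KPC)$_{\lambda,\tau}$ at a pair attaining this minimum.
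\end{theorem}

Without penalties, $\tau$ does not affect the optimal plans, and (KPC) is simply (KPL) with constraint \eqref{eq:side} added. We return to the choice of parameters in Section \ref{sec:scaling}.

\subsection{A Single Linear Model}

We now let the solver choose the scaling, through a variable $\rho$ that stands for $1/\lambda$. In this subsection the distances and penalties are integers, which for rational data is a choice of units, and $D\ge1$ is an integer bound on the distances. The score $\K(\y)$ is the least $t$ for which some $\rho>0$ satisfies
\[
a\rho\,m_1\le m_2\qquad\text{and}\qquad\E e^{(z-t)/\rho}\le1.
\]
The first condition can be linearized without error. For the second, fix a precision $n$ with $2^n\ge12T$, let $H:=\lceil\ln T\rceil$, and define functions on $[0,1]$ by
\[
\psi_0(v):=v,\qquad\psi_{i+1}(v):=v-\tfrac14+\tfrac14\psi_i(|2v-1|).
\]
For $\xi\le0$, let $g_n(\xi)$ be the result of applying $\psi_n$ a total of $n$ times to $\max\{0,1+2^{-n}\xi\}$. Then $\psi_n(v)$ is close to $v^2$, and $g_n(\xi)$ is close to $e^\xi$. Let $\mathrm{Sq}(v,v')$ denote the following linear system, in which $f_0:=v$ and $f_1,\dots,f_n$ are new continuous variables:
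\[
\pm(2f_{j-1}-\rho)\le f_j\le\rho\quad(1\le j\le n),\qquad
\sum_{j=0}^{n-1}4^{-j}\Big(f_j-\frac\rho4\Big)+4^{-n}f_n\le v'\le\rho.
\]
The \emph{extended} model is
\begin{align}
\text{(KPE)}_n\qquad\text{minimize}\quad&t+\sigma(\x),\nonumber\\
\text{subject to}\quad&w_r\ge d_{r,s}\big(a\rho-D(1-y_{r,s})\big),&&\forall\,r\in R,\ s\in S;\label{eq:w1}\\
&\textstyle\sum_rp_rw_r\le\sum_r\sum_sp_rd_{r,s}^2y_{r,s};\label{eq:w2}\\
&v_{r,0}\ge\rho+2^{-n}(z_r-t-H\rho),\quad0\le v_{r,0}\le\rho,&&\forall\,r\in R;\label{eq:v1}\\
&\mathrm{Sq}(v_{r,i-1},v_{r,i}),&&\forall\,r\in R,\ 1\le i\le n;\label{eq:v2}\\
&\textstyle\sum_rp_rv_{r,n}\le Tg_n(-H)\,\rho;\label{eq:v3}\\
&1\le a\rho\le D,\quad(\x,\y)\in\X.\nonumber
\end{align}
It adds $O(|R|n^2)$ continuous variables, $O(|R||S|+|R|n^2)$ constraints, and no integer variables. The constant $g_n(-H)$ is a dyadic rational with $O(n^2)$ bits, so all coefficients are rational when $\epsilon$ is. Let $\Phi_n(\x,\y)$ be the least objective value of (KPE)$_n$ with the plan held fixed.

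\begin{definition}
The model (KPE)$_n$ is \emph{exact} if each of its optimal plans is optimal for (KPF) and, when all penalties are zero, the two problems have the same set of optimal plans.
\end{definition}

With penalties, an exact model may break ties among the optimal plans of (KPF).

\begin{theorem}\label{thm:single}
There is an absolute constant $C$ such that the following hold for every instance.
\begin{enumerate}[label=(\arabic*)]
\item Every plan satisfies $|\Phi_n-\Phi|\le12\,TD\,2^{-n}/a$.
\item Suppose $a$ is rational. Let $W$ be the largest of $T$, $D$, $\sum_sc_s$, and the numerator and denominator of $a$. Then (KPE)$_n$ is exact for all $n\ge W^C$.
\item Let $A\ge1$ and $0<\eta<1$. For all $a\in(0,A]$ outside a set of Lebesgue measure at most $\eta$, (KPE)$_n$ is exact for all
\[
n\ge C\left(A\sqrt T+|R|^2\ln\frac{|\X|\,TD}{\eta}\right).
\]
\end{enumerate}
\end{theorem}

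Since $\ln|\X|\le|S|+|R|\ln|S|$, the size in part (3) is polynomial in $|R|$, $|S|$, $A\sqrt T$, $\ln D$ and $\ln(1/\eta)$. By part (1), a merely logarithmic $n$ meets any fixed additive tolerance.

\subsection{Incorporating Penalties When $\alpha$ Is Fixed}

A planner may prefer to compare all plans at one value of $\lambda$. Even then, the penalty model of \citet[Section 3.3]{Horton24} has two sources of error: an estimate of the optimal score, and a tangent approximation. Both can be removed by a chain of products, like those used for failure probabilities by \citet{OSG13}. Number the penalized sites $1,\dots,N$, let $D$ bound the distances, and put $M_i:=(e^{\lambda c_i}-1)e^{\lambda(D+c_1+\dots+c_{i-1})}$.

\begin{proposition}\label{prop:chain}
The plans minimizing $\K_\lambda+\sigma$ are precisely the optimal plans of the linear model that minimizes $v_N$ subject to $(\x,\y)\in\X$ and
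\[
v_0=\E e^{\lambda z},\qquad v_i\ge v_{i-1},\qquad v_i\ge e^{\lambda c_i}v_{i-1}-M_i(1-x_i)\qquad(1\le i\le N).
\]
\end{proposition}

\section{Scaling the Inequality Aversion Parameter}\label{sec:scaling}

Much of the appeal of (KPL) is that it is a p-median model with new costs. In this section we ask how well (KPF) can be solved by models that stay close to that form. Constants in asymptotic notation may depend on $a$.

\subsection{The Limits of Calibrating $\alpha$}

\citet{Horton24} calibrate $\alpha$ by solving (KPL), recomputing $\alpha$ from the solution, and solving again. A well calibrated plan need not have the best score. Their Richmond polling instance is a mild case: calibration achieves the intended $\epsilon=-2.00$, yet the score rises from $2256.18$ to $2259.49$ meters. In the worst case, no transformation of the distances helps.

\begin{theorem}\label{thm:none}
Suppose all penalties are zero.
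\begin{enumerate}[label=(\arabic*)]
\item A plan minimizing the mean distance has $\K\le\dfrac{aT}{\ln(1+aT)}\,\Phi^*$.
\item For each $a$ and all large $T$, there is an instance on a tree, with three areas, three sites and $k=2$, with the following property. For every function $f$, either $\E f(z)$ is constant on $\X$, or every plan minimizing it has
\[
\K\ge\frac{a^2}{8(e^{3a}-1)}\cdot\frac{T}{\ln T}\,\Phi^*.
\]
In particular, this bound holds for (KPL) with every value of $\alpha$.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex}
Three villages have $1$, $100$ and $9{,}899$ residents. Each is at distance $1$ from its own site and at distance $200$ from the other two. Two sites are opened, residents use a nearest one, and $\epsilon=-1$. For every $\alpha$, (KPL) selects the first plan in Table \ref{tab}, so calibration is perfect after the second solve. The score of that plan is about $28$ times the optimum.

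\begin{table}[ht]
\centering
\begin{tabular}{rrrr}
\toprule
Residents at distance 200&Mean&$\alpha$&$\K$\\
\midrule
1&1.02&0.20398&154.8\\
100&2.99&0.00746&5.5\\
9,899&197.99&0.00500&198.7\\
\bottomrule
\end{tabular}
\caption{The three plans of Example \ref{ex}.}\label{tab}
\end{table}
\end{example}

The example also carries a warning about the score itself. Unlike $\K_\lambda$, the score $\K$ can fall when distances rise, because $\alpha$ falls too. A planner who uses (KPF) will therefore usually want $\X$ to include the nearest-assignment constraints $\sum_{s':\,d_{r,s'}\le d_{r,s}}y_{r,s'}\ge x_s$. Theorem \ref{thm:none} holds with or without them.

\subsection{A Search with a Guarantee}

Constraint \eqref{eq:side} makes it safe to overestimate $\lambda$. The next result bounds the cost of doing so, uniformly in the distances.

\begin{proposition}\label{prop:sens}
For every plan and $0<\lambda\le\lambda'$,
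\[
\K_{\lambda'}\le\left(\frac{\lambda'}{\lambda}\right)^{\ln T}\K_\lambda
\qquad\text{and}\qquad
\K_{\lambda'}\le\K_\lambda+\left(\frac1\lambda-\frac1{\lambda'}\right)\ln T.
\]
\end{proposition}

Let $\mu:=\min_\X(m_1+\sigma)$, which takes one linear solve to compute. If $\mu=0$, the plan found is optimal for (KPF), so assume $\mu>0$.

\begin{theorem}\label{thm:upper}
Let $0<\delta\le1$.
\begin{enumerate}[label=(\arabic*)]
\item Suppose all penalties are zero. Solve (KPC)$_{\lambda,0}$ for
\[
\lambda=\frac a\mu(1+\delta)^{-j/\ln T},\qquad j=0,1,\dots,\left\lfloor\frac{2\ln^2T}{\ln(1+\delta)}\right\rfloor.
\]
The best plan returned has $\K\le(1+\delta)\Phi^*$.
\item With arbitrary penalties, a plan with $\Phi\le(1+\delta)\Phi^*$ can be found by solving $O(\delta^{-1}\ln^2T+\delta^{-3/2}\ln T)$ models (KPC), some of them with \eqref{eq:side} omitted.
\end{enumerate}
\end{theorem}

\subsection{A Matching Lower Bound}

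One might hope to replace the grid by bisection, or to save solves with better coefficients. Neither helps in the worst case.

\begin{definition}
A \emph{query with $q$ constraints} consists of functions $f_0,\dots,f_q:[0,\infty)\to\mathbb{R}$. The solver returns a plan that minimizes $\E f_0(z)$ subject to $\E f_i(z)\le0$ for $1\le i\le q$, or reports that none is feasible. Ties are broken arbitrarily. A \emph{black-box method} knows the populations, the distances and $\epsilon$, but learns about $\X$ only through queries. It may choose them adaptively and at random, and it outputs one of the plans returned.
\end{definition}

The method of Theorem \ref{thm:upper}(1) is a black-box method with $q=1$.

\begin{theorem}\label{thm:lower}
For each $a$ there are $\delta_0,T_0>0$ such that the following holds for $T\ge T_0$ and $T^{-1/20}\le\delta\le\delta_0$. Suppose that, on every unpenalized instance with $T$ residents, a black-box method finds a plan with $\K\le(1+\delta)\Phi^*$ with probability at least $1/2$. Then its worst-case number of queries is
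\[
\Omega\left(\frac{\ln^2T}{\delta}\right)\quad\text{if }q=1,
\qquad\text{and}\qquad
\Omega\left(\frac{\ln^2T}{q\,\delta\ln(1/\delta)}\right)\quad\text{for every }q\ge1.
\]
\end{theorem}

\section{Discussion and Conclusions}

The equivalence between the Kolm-Pollak EDE and a linear model does not require a constant scaling parameter. Our findings are as follows.
\begin{enumerate}
\item \emph{The score can be optimized as defined.} One linear model over the original integer variables handles both the scaling and the penalties exactly.
\item \emph{One constraint makes the difference.} Without it the worst-case loss is a factor of $\Theta(T/\ln T)$. With it, $\Theta(\delta^{-1}\ln^2T)$ black-box solves are necessary and sufficient for relative error $\delta$, in the range of Theorem \ref{thm:lower}.
\item \emph{Penalties need not be approximated.} When $\alpha$ is fixed by choice, one continuous variable per penalized site removes all penalty error.
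\end{enumerate}

These results are theoretical, and we report no computations. The precision needed to certify exactness in Theorem \ref{thm:single} is far beyond floating-point solvers. The lower bound concerns black-box methods, and its instances are not required to be metric. We do not know whether the term $\delta^{-3/2}\ln T$ in Theorem \ref{thm:upper}(2) is necessary, or whether a precision polynomial in the binary input length makes (KPE)$_n$ exact for every rational $\epsilon$.

\appendix
\section{Theorem and Proposition Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:one}}

Constraint \eqref{eq:side} reads $\lambda m_2\ge am_1$. So either $\lambda\ge\lambda(\y)$ or all distances vanish, and in both cases $\K\le\K_\lambda$. For every plan, $e^u\ge1+u$ gives
\begin{equation}\label{eq:tangent}
L_{\lambda,\tau}=\tau+\frac{e^{\lambda(\K_\lambda-\tau)}-1}{\lambda}+\sigma\ \ge\ \K_\lambda+\sigma,
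\end{equation}
with equality at $\tau=\K_\lambda$. This proves the first claim and shows that $V\ge\Phi^*$ everywhere.

An optimal plan of (KPF) is feasible at $(\lambda,\tau)=(\lambda(\y),\K(\y))$ and has objective value $\Phi^*$ there. Hence that pair attains the minimum, and the plan is optimal for it. Conversely, a plan optimal at a minimizing pair has $\Phi\le L_{\lambda,\tau}=\Phi^*$.\qed

\subsection{Proof of Theorem \ref{thm:single}}

\textbf{Part (1).} By induction, $\psi_i$ is piecewise linear with slopes in $[0,2]$, and $\psi_i(0)=0$, $\psi_i(1)=1$. In particular it is nondecreasing. The identity $v^2=v-\frac14+\frac14(2v-1)^2$ gives, again by induction,
\[
0\le\psi_i(v)-v^2\le4^{-i-1}.
\]
Let $v_0:=\max\{0,1+2^{-n}\xi\}$ and $v_{i+1}:=\psi_n(v_i)$. The errors $e_i:=v_i-v_0^{2^i}$ satisfy $0\le e_{i+1}\le2e_i+4^{-n-1}$, so $0\le e_n\le2^{-n}$.

We also have $0\le e^\xi-v_0^{2^n}\le2^{-n}$. This is clear if $\xi<-2^n$. Otherwise $v_0^{2^n}\le e^\xi$ and
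\[
e^{-\xi}v_0^{2^n}\ge(1-4^{-n}\xi^2)^{2^n}\ge1-2^{-n}\xi^2,
\]
and we use $\xi^2e^\xi\le1$. Consequently
\begin{equation}\label{eq:g}
|g_n(\xi)-e^\xi|\le2^{-n}\qquad\text{for all }\xi\le0.
\end{equation}

Fix a plan. As $a\rho\le D$, constraints \eqref{eq:w1} say exactly that $w_r\ge a\rho z_r$. So \eqref{eq:w1}--\eqref{eq:w2} can be satisfied if and only if $a\rho m_1\le m_2$, in which case $\K_{1/\rho}\ge\K$. The choice $\rho=1/\lambda(\y)$ is allowed, because $1\le1/\alpha\le D$ for integer distances.

Let $0\le v\le\rho$. Minimizing over $f_n,f_{n-1},\dots,f_1$ in turn, and using the monotonicity of the $\psi_i$, shows that $\mathrm{Sq}(v,v')$ is solvable if and only if $\psi_n(v/\rho)\le v'/\rho\le1$. Put $\xi_r:=(z_r-t)/\rho$. By monotonicity again, \eqref{eq:v1}--\eqref{eq:v3} can be satisfied if and only if
\begin{equation}\label{eq:reduced}
\max_r\xi_r\le H\qquad\text{and}\qquad\E g_n(\xi-H)\le g_n(-H).
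\end{equation}
In particular, $\Phi_n-\sigma$ depends only on the distribution of distances.

Let $\beta:=2^{1-n}e^H\le6T2^{-n}\le\frac12$. By \eqref{eq:g}, condition \eqref{eq:reduced} implies $\E e^\xi\le1+\beta$. Thus every feasible $t$ satisfies
\[
t\ge\K_{1/\rho}-\rho\beta\ge\K-\beta D/a.
\]
Conversely, take $\rho=1/\lambda(\y)$ and $t=\K-\rho\ln(1-\beta)\le\K+2\beta D/a$. Then $\E e^\xi=1-\beta$. This forces $\xi_r\le\ln T$ for all $r$, and with \eqref{eq:g} it gives \eqref{eq:reduced}. Part (1) follows.

\textbf{Reduction to a separation bound.} Consider two plans, and mark the data of the second with primes. For real $b$, let
\[
\Psi(b):=\frac1\alpha\ln\E e^{b\alpha(z+\sigma)}-\frac1{\alpha'}\ln\E e^{b\alpha'(z'+\sigma')}.
\]
This function does not depend on $a$. It satisfies $\Psi(0)=0$ and $\Psi(a)=a(\Phi-\Phi')$. We claim that (KPE)$_n$ is exact provided that, for every pair of plans,
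\begin{equation}\label{eq:sep}
\Psi\equiv0\qquad\text{or}\qquad|\Psi(a)|>24\,TD\,2^{-n}.
\end{equation}
Indeed, by part (1) and \eqref{eq:sep}, $\Phi<\Phi'$ implies $\Phi_n<\Phi_n'$. So every optimal plan of (KPE)$_n$ is optimal for (KPF).

Now suppose the penalties vanish and $\Phi=\Phi'$. Then $\Psi\equiv0$ by \eqref{eq:sep}. Its first two derivatives at $0$ give
\[
m_1=m_1',\qquad m_1-\alpha m_1^2=m_1'-\alpha'(m_1')^2.
\]
Either both plans have only zero distances, or $\alpha=\alpha'$. In the latter case $\Psi\equiv0$ says that $z$ and $z'$ have the same moment generating function. In both cases the distributions coincide, and $\Phi_n=\Phi_n'$. All optimal plans of (KPF) therefore tie in (KPE)$_n$, which proves the claim.

\textbf{Part (2).} The \emph{length} of a polynomial is the sum of the absolute values of its coefficients. We use Theorem 4(2) of \citet{NW96}: if $Q\in\mathbb{Z}[X]$ is nonzero, of degree at most $d$ and length at most $L$, where $L\ge3$, then
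\begin{equation}\label{eq:NW}
|Q(e)|\ge\exp\left(-1.3\cdot10^5\,d^2(\ln L+d)\right).
\end{equation}
In this part all implied constants are absolute. Since $Tm_1$ and $Tm_2$ are integers at most $TD^2$, we can write $a\alpha=u/q$ and $a\alpha'=u'/q$ with positive integers $u,u',q\le W^{O(1)}$. Define
\[
P(X):=T^u\Big(\sum_rp_rX^{u(z_r+\sigma)}\Big)^{u'}-T^{u'}\Big(\sum_rp_rX^{u'(z_r'+\sigma')}\Big)^u.
\]
This integer polynomial has degree at most $W^{O(1)}$ and length at most $2T^{u+u'}$. If $P$ is the zero polynomial, substituting $X=e^{b/(aq)}$ and taking logarithms gives $\Psi\equiv0$.

Otherwise, consider $\prod_{\zeta^q=1}P(\zeta X)$. Its coefficients are Galois-invariant algebraic integers, and it is unchanged when $X$ is multiplied by a $q$-th root of unity. It therefore equals $Q(X^q)$ for a nonzero $Q\in\mathbb{Z}[X]$, of the same degree as $P$ and of length at most $(2T^{u+u'})^q$. By \eqref{eq:NW}, $|Q(e)|\ge\exp(-W^{O(1)})$. Each factor $P(\zeta e^{1/q})$ has modulus at most $\exp(W^{O(1)})$, so $|P(e^{1/q})|\ge\exp(-W^{O(1)})$. On the other hand,
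\[
P(e^{1/q})=T^{u+u'}\left(e^{uu'\Phi/q}-e^{uu'\Phi'/q}\right),\qquad0\le\Phi,\Phi'\le2W.
\]
The mean value theorem now gives $|\Psi(a)|=a|\Phi-\Phi'|\ge\exp(-W^{O(1)})$. So \eqref{eq:sep} holds for $n\ge W^C$.

\textbf{Part (3).} We need an elementary estimate of Tur\'an type.

\begin{lemma}\label{lem}
Let $F(b)=\sum_{i=1}^m\theta_ie^{\beta_ib}$, with nonzero real $\theta_i$, $\beta_1\ge0$ and $\beta_{i+1}-\beta_i\ge\gamma>0$. For every $h>0$, we have $|F(b)|\ge|\theta_m|(\gamma h)^{m-1}$ for all $b\ge0$ outside a set of measure at most $hm(m-1)$.
\end{lemma}

\begin{proof}
We use the following observation. If $G$ is smooth and $G'$ has at most $j-1$ zeros, then for every $\Delta>0$,
\begin{equation}\label{eq:sub}
\operatorname{meas}\{b:|G(b)|<h\Delta,\ |G'(b)|\ge\Delta\}\le2hj.
\end{equation}
This follows by a change of variables on each of the at most $j$ intervals where $G$ is monotone.

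The lemma is clear for $m=1$. For $m>1$, let $G(b):=e^{-\beta_1b}F(b)$, so that $|F|\ge|G|$ for $b\ge0$. The derivative $G'$ is a sum of the same kind with $m-1$ terms, and its last coefficient has modulus at least $\gamma|\theta_m|$. By Rolle's theorem, such a sum has at most $m-2$ zeros. By induction, $|G'|\ge\Delta:=\gamma|\theta_m|(\gamma h)^{m-2}$ outside a set of measure $h(m-1)(m-2)$. Adding the $2h(m-1)$ from \eqref{eq:sub} completes the proof.
\end{proof}

For a pair of plans, $\frac{d}{db}\Psi(b)=F(b)\big/\big(\E e^{b\alpha z}\,\E e^{b\alpha'z'}\big)$, where
\[
F(b):=\frac1{T^2}\sum_{r,\tilde r\in R}p_rp_{\tilde r}\,(z_r+\sigma-z'_{\tilde r}-\sigma')\,e^{b(\alpha z_r+\alpha'z'_{\tilde r})}.
\]
If $F\equiv0$, then $\Psi\equiv0$. Otherwise, after equal exponents are collected, $F$ has $m\le|R|^2$ nonzero terms, each with a coefficient of modulus at least $T^{-2}$. The exponents are nonnegative rationals with a common denominator at most $(TD^2)^2$, so Lemma \ref{lem} applies with $\gamma:=(TD^2)^{-2}$.

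Since $m_1\le\sqrt{m_2}$ and $z_{\max}\le\sqrt{Tm_2}$, every plan has $\alpha z_{\max}\le\sqrt T$. The denominator of $d\Psi/db$ is thus at most $e^{2A\sqrt T}$ on $[0,A]$. Take $h:=\eta/(2|R|^4|\X|^2)$. Apply Lemma \ref{lem} to $F$, and then \eqref{eq:sub} to $\Psi$ with $j=m$. We obtain
\[
|\Psi(a)|\ge e^{-2A\sqrt T}\,T^{-2}(\gamma h)^{|R|^2}
\]
for all $a\in(0,A]$ outside a set of measure $hm(m+1)\le\eta/|\X|^2$. The union of these sets over all pairs has measure at most $\eta$. As $|R|\le T$, we have $\ln(1/(\gamma h))=O(\ln(|\X|TD/\eta))$, so \eqref{eq:sep} holds for the stated $n$.\qed

\subsection{Proof of Proposition \ref{prop:chain}}

For a fixed plan, the constraints imply $v_i\ge e^{\lambda c_ix_i}v_{i-1}$. Equality for all $i$ is feasible, since then $0<v_{i-1}\le e^{\lambda(D+c_1+\dots+c_{i-1})}$, and so $(e^{\lambda c_i}-1)v_{i-1}\le M_i$. The least value of $v_N$ is therefore $e^{\lambda(\K_\lambda+\sigma)}$, a strictly increasing function of $\K_\lambda+\sigma$.\qed

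\subsection{Proof of Theorem \ref{thm:none}}

For a plan with $m_1>0$, let $u:=\lambda(\y)z_{\max}$. The inequality $\ln v\le v-1$ and the convexity of the exponential give
\begin{equation}\label{eq:chord}
\K\le\frac{\E e^{\lambda(\y)z}-1}{\lambda(\y)}\le\frac{e^u-1}{u}\,m_1.
\end{equation}

(1) Since $m_2\ge z_{\max}^2/T$, we also have $\K\le z_{\max}\le aTm_1/u$. Use \eqref{eq:chord} if $u\le\ln(1+aT)$, and this bound otherwise. Either way $\K\le aTm_1/\ln(1+aT)$. A plan of least mean has $m_1\le\Phi^*$ by \eqref{eq:basic}. The case $m_1=0$ is trivial.

(2) Let $L:=aT/(4\ln T)$ and $j:=\lceil T/L\rceil$. Take $T$ so large that $\sqrt T\le L\le T$ and $1+j\le T/2$. Join three sites to a common center by edges of length $(L-1)/2$, and attach one area to each site by an edge of length $1$. Give the areas populations $1$, $j$ and $T-1-j$. Each area is at distance $1$ from its own site and at distance $L$ from the others.

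Let $N$ be the number of residents who travel distance $L$. Then $\E f(z)$ is affine in $N$. Unless it is constant, each minimizer has either the least possible value, $N=1$, or the greatest, which is at least $T/2$.

If $N\ge T/2$, then $\K\ge m_1\ge L/2$. If $N=1$, then $m_1\ge1$ and $m_2\le2L^2/T$. So $\lambda(\y)\ge2\ln T/L$, and \eqref{eq:basic} again gives $\K\ge L/2$.

The plan with $N=j$ has $m_1\le3$ and $m_2\ge L$, so $u\le3a$. By \eqref{eq:chord}, $\Phi^*\le(e^{3a}-1)/a$. Dividing $L/2$ by this bound gives the result.\qed

\subsection{Proof of Proposition \ref{prop:sens}}

Assume $m_1>0$, and list the residents' distances individually as $z_1,\dots,z_T$. Put $\Lambda:=\lambda\K_\lambda>0$ and $\pi_i:=e^{\lambda z_i-\Lambda}/T$, so that $\pi$ is a probability vector. Differentiation gives
\[
\lambda^2\frac{d\K_\lambda}{d\lambda}=I(\pi):=\sum_{i=1}^T\pi_i\ln(T\pi_i).
\]
The function $I$ is convex, vanishes at the uniform vector, and is at most $\ln T$ on all probability vectors. Since $\pi_i\ge e^{-\Lambda}/T$, the vector $\pi$ is a mixture in which the uniform vector has weight $e^{-\Lambda}$. Hence
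\[
I(\pi)\le(1-e^{-\Lambda})\ln T\le\min\{\Lambda,1\}\ln T.
\]
Thus $\frac{d}{d\lambda}\ln\K_\lambda\le\lambda^{-1}\ln T$ and $\frac{d}{d\lambda}\K_\lambda\le\lambda^{-2}\ln T$. Integrating gives both bounds.\qed

\subsection{Proof of Theorem \ref{thm:upper}}

Fix an optimal plan $(\x^*,\y^*)$, and write $m_1^*$, $\lambda^*$, $\K^*$ and $\sigma^*$ for its data. By \eqref{eq:basic}, $\mu\le\Phi^*\le T\mu$. Every plan has $m_1^2\le m_2\le z_{\max}m_1\le Tm_1^2$. So if $m_1^*>0$,
\begin{equation}\label{eq:range}
\frac{a}{T^2\mu}\le\frac{a}{T\Phi^*}\le\lambda^*\le\frac{a}{m_1^*}.
\end{equation}

(1) Here $m_1^*\ge\mu$. By \eqref{eq:range}, some grid value satisfies $\lambda^*\le\lambda\le(1+\delta)^{1/\ln T}\lambda^*$. The optimal plan is feasible at this value. By Theorem \ref{thm:one} and Proposition \ref{prop:sens}, the plan $\y$ returned there has
\[
\K(\y)\le\K_\lambda(\y)\le\K_\lambda(\y^*)\le(1+\delta)\Phi^*.
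\]

(2) Call (KPC) \emph{relaxed} when \eqref{eq:side} is omitted. By \eqref{eq:basic} and \eqref{eq:tangent}, every plan satisfies
\begin{equation}\label{eq:relaxed}
\Phi\le L_{\lambda,\tau}+\lambda^{-1}\ln T.
\end{equation}

\emph{Phase 1: a constant-factor estimate.} Let $\lambda_0:=\mu^{-1}\ln T$. Make a list consisting of the relaxed model at $\lambda_0$ and the constrained models at all values $\lambda_02^{-j/\ln T}\ge a/(T^2\mu)$, for integers $j\ge0$. The list has $O(\ln^2T)$ entries. In each, every feasible plan has $\Phi\le L_{\lambda,\tau}+\mu$.

In at least one entry the optimal plan is feasible and $\K_\lambda(\y^*)\le2\Phi^*$. This is the relaxed entry if $m_1^*=0$ or $\lambda^*\ge\lambda_0$. Otherwise \eqref{eq:range} and Proposition \ref{prop:sens} supply a constrained entry.

Keep an incumbent plan of value $B$, starting with the plan that attains $\mu$, so that $B\le T\mu$. Go through the list, solving each model with $\tau=B/4$. If the plan returned has $\Phi\le B/2$, make it the incumbent and repeat the same entry. Otherwise move on. There are at most $\log_2T$ repetitions in total.

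Suppose $B\ge8\Phi^*$ at the entry identified above. Then $\K_\lambda(\y^*)\le\tau$, so $L_{\lambda,\tau}(\x^*,\y^*)\le\tau+\sigma^*$. The plan returned has $\Phi\le\tau+\sigma^*+\mu\le B/2$, and the entry is repeated. The phase therefore ends with $\Phi^*\le B<8\Phi^*$.

\emph{Phase 2: refinement.} Rescale distances and penalties so that $B=1$; this rescales $\Phi$ by the same factor. Put $\delta':=\delta/12$ and
\[
G_1:=\left\{(1+\delta')^{-j/\ln T}:j=0,1,\dots\right\}\cap\left[\frac aT,1\right],\qquad
G_2:=\left\{\frac{\ln T}{i\delta'}:i=1,\dots,\left\lfloor\frac{\ln T}{\delta'}\right\rfloor\right\}.
\]
Use the constrained model at each $\lambda\in G_1\cup G_2$, and the relaxed model at $\lambda=\ln T/\delta'$. For each, let $h:=\sqrt{\delta'/\lambda}$ and try $\tau=0,h,\dots,\lceil2/h\rceil h$.

If $m_1^*=0$ or $\lambda^*\ge\ln T/\delta'$, the relaxed model has $\K_\lambda(\y^*)\le\K^*$, and \eqref{eq:relaxed} loses $\delta'$. Otherwise $a/T\le\lambda^*<\ln T/\delta'$, and some grid value $\lambda\ge\lambda^*$ has $\K_\lambda(\y^*)\le\K^*+\delta'$. To see this, use $G_1$ and the first bound of Proposition \ref{prop:sens} if $\lambda^*\le1$, and use $G_2$ and the second bound if not.

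In each case $\K_\lambda(\y^*)\le2$, so some $\tau$ tried has $\Delta:=\tau-\K_\lambda(\y^*)\in[0,h]$. The gap in \eqref{eq:tangent} is then
\[
\Delta+\frac{e^{-\lambda\Delta}-1}{\lambda}\le\frac{\lambda h^2}{2}=\frac{\delta'}2.
\]
The plan returned has $\Phi\le\Phi^*+\frac32\delta'\le(1+\delta)\Phi^*$, because $\Phi^*>1/8$.

Each $\lambda$ requires at most $2+2\sqrt{\lambda/\delta'}$ solves. We have $|G_1|+|G_2|=O(\delta^{-1}\ln^2T)$. A geometric series for $G_1$, and the bound $\sum_{i\le m}i^{-1/2}\le2\sqrt m$ for $G_2$, give $\sum_\lambda\sqrt\lambda=O(\delta^{-1}\ln T)$. The stated count follows.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

We hide one good plan among many slightly worse ones and show that a query is unlikely to reveal it. Throughout, $\delta_0$ is small and $T_0$ is large.

\textbf{Step 1: blocks of distributions.} Let $\ell:=\lfloor\frac18\ln T\rfloor$. For integers $0\le j\le\frac1{40}\ell\ln T$, put
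\[
b_j:=T^{-1/2}e^{10j/\ell}\in[T^{-1/2},T^{-1/4}].
\]
We call these indices \emph{blocks}; there are $J=\Theta(\ln^2T)$ of them. Let $N_j$ be an even integer nearest to $Tb_je^{-\ell/2}$. For $\w=(u,v_1,v_2)\in[0,1]^3$, let $P_j(\w)$ be the distribution with the following four groups, and with all other residents at distance $0$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccc}
\toprule
Distance&$a/b_j$&$a/\big(b_j(1+1/\ell)\big)$&$\ell/b_j$&$2\ell/b_j$\\
Residents&$N_j(1-u)$&$N_ju(1+1/\ell)^2$&$Tb_je^{-\ell}v_1$&$Tb_je^{-2\ell}v_2$\\
\bottomrule
\end{tabular}
\end{center}
The map $P_j$ is affine. Call $\w$ a \emph{lattice point} of block $j$ if $u\in(2\ell^2/N_j)\mathbb{Z}$ and $v_i\in(2e^{i\ell}/(Tb_j))\mathbb{Z}$ for $i=1,2$. At a lattice point all four counts are even integers, and their sum is less than $T$. The cells of the lattice have diameter at most $\omega:=3T^{-1/4}\le3\delta^5$.

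The first two groups dominate the moments. With $\beta:=\ell^2e^{-\ell/2}$,
\begin{equation}\label{eq:moments}
m_1=ae^{-\ell/2}\Big(1+\frac u\ell\Big)(1+O(\beta)),\qquad m_2=\frac{a^2e^{-\ell/2}}{b_j}(1+O(\beta)).
\end{equation}
So the distribution has $\lambda=b_j(1+u/\ell)(1+O(\beta))$. At the distance $i\ell/b_j$, the exponent $\lambda z$ equals $i\ell+iu+O(\ell\beta)$. The first two groups contribute only $O(b_je^{-\ell/2})$ to $\E e^{\lambda z}-1$. Hence
\[
\E e^{\lambda z}-1=b_j\left(v_1e^u+v_2e^{2u}+O(\ell\beta)\right).
\]
Taking logarithms, the score of $P_j(\w)$ is $F(\w)+O(\ell\beta+b_j)$, where
\[
F(\w):=v_1\varphi_1(u)+v_2\varphi_2(u),\qquad\varphi_i(u):=\frac{e^{iu}}{1+u/\ell}\ge1.
\]
The error is $O(T^{-1/17})$, which is at most $\delta/10$. The derivatives of $F$ up to third order are bounded on the cube, uniformly in $\ell$.

\textbf{Step 2: targets and decoys.} A \emph{target} is the distribution at a lattice point with
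\[
u\in[\tfrac14,\tfrac34],\qquad v_1\in[\tfrac18,\tfrac14],\qquad1\le F\le1+\delta.
\]
For such $(u,v_1)$, the condition on $F$ defines an interval of values of $v_2$. It has length at least $\delta/5$ and lies within $[\frac1{10},\frac34]$. So targets are at distance at least $1/10$ from the boundary of the cube. Attach to each lattice point the cell centered at it. The cells of the targets in any one block then have total volume $\Omega(\delta)$.

A \emph{decoy} is either the distribution at a lattice point with $F\ge1+3\delta$, or the average of two targets from different blocks. Such averages have integer counts, by parity.

Consider the average of targets from blocks $j<j'$. By \eqref{eq:moments}, it has
\[
\lambda\ge\frac{2b_j(1-O(\beta))}{1+e^{-10/\ell}}\ge\lambda^\circ:=b_j\Big(1+\frac4\ell\Big).
\]
Its residents at distance $\ell/b_j$ alone give $\E e^{\lambda^\circ z}-1\ge\frac1{16}b_je^{-\ell}(e^{\ell+4}-1)\ge3b_j$. Its score is therefore at least $\ln(1+3b_j)/\lambda^\circ\ge2$.

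Thus every decoy has score at least $1+2.9\delta$, and every target has score at most $1+1.1\delta$. No decoy is within a factor $1+\delta$ of a target.

\textbf{Step 3: the instances.} Take $T$ areas of population one and $k=1$. For each target and each decoy, create a site whose distances have that distribution. Choose a block uniformly at random, and then a target uniformly within it. Let $\X$ allow the decoy sites and the chosen target, and no other site. Whenever some decoy is optimal for a query, the solver returns the first such decoy in a fixed order.

Given a query, let $Q$ be the set of distributions that satisfy its constraints and have a strictly smaller objective value than every decoy satisfying them. The set $Q$ is convex, contains no decoy, and does not depend on the chosen target. Unless that target lies in $Q$, the answer is the same as if only the decoys were allowed.

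By convexity, $Q$ contains targets from at most one block. In that block, the set $\{\w:P_j(\w)\in Q\}$ is cut out of the cube by at most $q+1$ open or closed half-spaces. (Conditions that are constant in $\w$ hold everywhere and are dropped.) From any target, a decoy can be reached by increasing $v_2$ by at most $4\delta$. Each target in $Q$ is therefore within $4\delta$ of one of the boundary planes $\Pi$, and its cell lies in
\[
B(\Pi):=\{\w\in[0,1]^3:|F(\w)-1|\le2\delta,\ \operatorname{dist}(\w,\Pi)\le5\delta\}.
\]

\textbf{Step 4: any number of constraints.} We show that $B(\Pi)$ has volume $O(\delta^2\ln(1/\delta))$. Let $\boldsymbol\nu=(\nu_0,\nu_1,\nu_2)$ be a unit normal of $\Pi$. On $B(\Pi)$ we have $v_2=1/\varphi_2(u)-v_1e^{-u}+O(\delta)$. This confines $v_2$ to an interval of length $O(\delta)$, and it gives
\begin{equation}\label{eq:strip}
\left|\nu_0u+\nu_2/\varphi_2(u)+v_1e^{-u}(\nu_1e^u-\nu_2)-\text{const}\right|=O(\delta).
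\end{equation}
If $|\nu_1|,|\nu_2|\le1/10$, the expression inside the absolute value has $u$-derivative at least $1/2$ in modulus. Then \eqref{eq:strip} holds on a set of $(u,v_1)$ of area $O(\delta)$.

Otherwise, let $u_0$ minimize $|\nu_1e^u-\nu_2|$ on $[0,1]$. Then $|\nu_1e^u-\nu_2|\ge|u-u_0|/60$. This follows from the derivative if $|\nu_1|\ge1/60$, and from $|\nu_2|>1/10$ if not. Integrating first in $v_1$, the area is
\[
O\left(\int_0^1\min\left\{1,\frac{\delta}{|u-u_0|}\right\}du\right)=O\left(\delta\ln\frac1\delta\right).
\]
This proves the volume bound. Comparing it with the volume $\Omega(\delta)$ from Step 2, the chosen target lies in $Q$ with probability $O(q\delta\ln(1/\delta)/J)$.

\textbf{Step 5: one constraint.} Now there are at most two planes. The targets within $\omega$ of either plane have cells of total volume $O(\omega)=O(\delta^2)$. Let $\w$ be any other target in $Q$, and let $\Pi$ be either plane, with unit normal $\boldsymbol\nu$. We claim that the component of $\nabla F(\w)$ parallel to $\Pi$ has length at least an absolute constant $\theta\in(0,\frac12]$.

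For a vector $\mathbf e=(1,e_1,e_2)$, we have
\[
\nabla F\cdot\mathbf e=F_u+e_1\varphi_1+e_2\varphi_2,\qquad
\mathbf e^{\top}\nabla^2F\,\mathbf e=F_{uu}+2(e_1\varphi_1'+e_2\varphi_2').
\]
Since $\varphi_1\varphi_2'-\varphi_2\varphi_1'=\varphi_1\varphi_2\ge1$, we can choose $\mathbf e$ of bounded length so that these two quantities equal $0$ and $2$ at $\w$. By Taylor's theorem, there is an absolute constant $t_0>0$ with $t_0\|\mathbf e\|\le1/20$ and $F(\w\pm t_0\mathbf e)\ge1+t_0^2/2$.

Suppose the claim fails. Since $\|\nabla F\|\ge1$ and $\nabla F\cdot\mathbf e=0$, we get $|\boldsymbol\nu\cdot\mathbf e|\le2\theta\|\mathbf e\|$. Let $\tilde{\mathbf e}:=\mathbf e-(\boldsymbol\nu\cdot\mathbf e)\boldsymbol\nu$. If $\theta$ is small enough, then $F(\w\pm t_0\tilde{\mathbf e})\ge1+t_0^2/4$.

Both points $\w\pm t_0\tilde{\mathbf e}$ have the same slack as $\w$ in the half-space bounded by $\Pi$. One of them also has at least as much slack as $\w$ in the other half-space, if there is one. The lattice point nearest to it is within distance $\omega$, so it lies in $Q$. It has $F\ge1+t_0^2/4-O(\omega)\ge1+3\delta$, so it is a decoy. This contradiction proves the claim.

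Divide the cube into $O(1)$ subcubes, on each of which $\nabla F$ varies by at most $\theta/4$. Consider a subcube that meets the cell of a target to which the claim applies. Throughout this subcube, $F$ has derivative at least $\theta/2$ in a fixed unit direction parallel to $\Pi$. Within the subcube, each line in that direction meets $B(\Pi)$ in length $O(\delta)$. As $B(\Pi)$ lies in a slab of thickness $10\delta$ around $\Pi$, its part in the subcube has volume $O(\delta^2)$ by Fubini's theorem.

The cells of all targets in $Q$ therefore have total volume $O(\delta^2)$. So the chosen target lies in $Q$ with probability $O(\delta/J)$.

\textbf{Step 6: conclusion.} Suppose the method makes at most $N$ queries. Fix its random choices, and run it for at most $N$ queries with only the decoys allowed. This determines at most $N$ sets $Q$, independently of the chosen target. If the target lies in none of them, the run on the actual instance is identical, sees only decoys, and fails.

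The probability of success is thus $O(N\delta/J)$ when $q=1$, and $O(Nq\delta\ln(1/\delta)/J)$ in general. It must be at least $1/2$, and $J=\Theta(\ln^2T)$. Both bounds follow.\qed

\end{document}
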